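# When Is Reward Modeling Necessary? Minimax Regret and the Diameter of the Comparison Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a policy can be learned from pairwise comparisons without paying for the complexity of the reward. Suppose that the optimal policy lies in a class of log-cardinality $V$, that the reward lies within distance $\varepsilon$ of a class of log-cardinality $H\ge V$, and that preferences satisfy a margin-type condition with parameter $\alpha$. Given $N$ prompts with $m$ comparisons each, drawn from a connected graph $G$ on the actions, the minimax regret has order

$$\min\Big\{1,\ (V/N)^{\frac1{2-\alpha}}+\mathbf 1\{\operatorname{diam}(G)>L\}\,(H/N+\varepsilon^2)\Big\}.$$

Here $L=2\lceil m/2\rceil$ for the Bradley–Terry model and $L=2$ for the Thurstonian model. No analytic comparison model has a larger threshold than Bradley–Terry, and for $m\ge3$ no other attains it. The formula holds for deep ReLU networks up to logarithmic factors. For one comparison per prompt, we also identify the design coefficient that replaces the spectral gap, and the graphs on which a direct policy loss exists.

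## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) usually fits a reward model to pairwise comparisons and then optimizes a policy against it (Christiano et al., 2017). Other methods maximize a win rate (Azar et al., 2024) or solve a game between policies (Dudík et al., 2015; Munos et al., 2024). The choice can matter statistically. A reward must describe the quality of every action, whereas a policy only has to name the best one.

Luo, Ge, Han and Shen (2025) analyzed the first approach with deep neural networks (DNNs). They formalized clear human beliefs through a margin parameter $\alpha$, and data coverage through the spectral gap of the comparison graph. Their regret bound is the squared reward error raised to the power $1/(3-2\alpha)$. Bias correction reduces the influence of the reward error, but still requires a sufficiently accurate reward estimator (Roy et al., 2026). These analyses leave a basic question open. If beliefs are clear and the best policy is simple, must the learner pay for the reward at all?

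The answer depends on the diameter of the comparison graph. Our contributions are as follows.

- **Minimax Regret.** We prove the formula in the abstract, with bounds that match up to constants. Below the diameter threshold, the reward may be arbitrarily complex at no cost. Above it, every algorithm pays both the stochastic error and the approximation error of reward modeling, even with only two candidate policies. Clear beliefs do not improve the exponent of either term.

- **Role of the Comparison Model.** The threshold is governed by polynomial relations among winning probabilities. This separates the Bradley–Terry and Thurstonian models, and shows that Bradley–Terry is extremal among all analytic models.

- **Deep Networks and Comparison Designs.** For reward networks of width $W$ and depth $D$, the formula holds with $H=(WD)^2$, up to logarithms. With one comparison per prompt, comparison graphs fall into three types, according to whether a direct loss suffices, a game between policies suffices, or the cost of a reward model is unavoidable.

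Section 2 presents the model and the algebraic obstruction. Section 3 establishes the minimax regret, and Section 4 studies comparison designs. Sections 5 and 6 discuss related work and conclude. All proofs are in the Appendix.

## 2 Pairwise Comparison, Margin-type Condition and Tie Relations

States (prompts) range over $\mathcal S=[0,1]^d$ with $d\ge2$, and the action set $\mathcal A$ has $K\ge2$ elements. A reward is a measurable map $r:\mathcal S\times\mathcal A\to[0,B]$, and $r(s)\in[0,B]^K$ denotes its vector at $s$.

A *design* is a known probability distribution $w=(w_{ab})$ on unordered pairs of distinct actions. Its support is the comparison graph $G$, which we assume to be connected. With $e_a$ denoting a coordinate vector, its Laplacian is $\Lambda=\sum_{\{a,b\}}w_{ab}(e_a-e_b)(e_a-e_b)^\top$.

The data are $N$ independent *records*. Each record contains a state $s\sim\rho$ and $m\ge1$ conditionally independent comparisons. A comparison draws a pair $\{a,b\}$ from $w$ and reports that $a$ wins with probability $F(r^*(s,a)-r^*(s,b))$. The regret of a policy $\pi:\mathcal S\to\mathcal A$ is

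$$\mathcal E(\pi)=\int\Big[\max_a r^*(s,a)-r^*(s,\pi(s))\Big]d\rho .$$

Reward errors are measured by $\|r\|_\Lambda^2=\int r(s)^\top\Lambda r(s)\,d\rho$, which ignores shifts common to all actions.

**Assumption 2.1 (Margin Condition).** Let $\Delta(s)$ be the difference between the two largest entries of $r^*(s)$. For some $\alpha\in[0,1)$ and $c_0\ge1$,

$$\rho\{\Delta\le t\}\le c_0(t/B)^{\gamma}\quad\text{for all }t>0,\qquad \gamma:=\frac{\alpha}{1-\alpha}.$$

Up to the value of the constant, this is the condition of Luo et al. (2025), which adapts that of Tsybakov (2004).

**Definition 2.2 (Link).** A link is a real analytic function $F:\mathbb R\to(0,1)$ with $F'>0$, $F(-u)=1-F(u)$, and $F(u)\to1$ as $u\to\infty$.

**Example 2.3.** The Bradley–Terry (BT) links are $F(u)=1/(1+e^{-\lambda u})$ with $\lambda>0$. The Thurstonian link is the standard normal distribution function.

Suppose that $a$ and $b$ have a common opponent $c$. The better of the two beats $c$ more often at every state, so this ordering survives averaging over states with the same best action. Without a common opponent, averaging can erase it.

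**Example 2.4 (A Hidden Winner).** Consider the BT model with $\lambda=1$ on the path $a,c,c',b$. Let $e^{r^*(s)}$ be proportional to $(114,19,38,102)$ on half of the states and to $(114,76,38,102)$ on the other half. Then $a$ is best at every state, by a fixed margin. The averaged winning probabilities are

$$\mathbb P(a\succ c)=\tfrac12\big(\tfrac67+\tfrac35\big)=\tfrac{51}{70},\qquad \mathbb P(c\succ c')=\tfrac12,\qquad \mathbb P(b\succ c')=\tfrac{51}{70}.$$

Reversing the path leaves these numbers unchanged and makes $b$ best everywhere. To tell the two cases apart with $m=1$, the learner must discover how the reward of a suboptimal action varies with the state.

With $m$ comparisons per state, averages of polynomials of degree at most $m$ in the winning probabilities become observable. We therefore ask whether such a polynomial can detect a tie between the ends of a path.

**Definition 2.5 (Tie Relation).** A tie relation of length $\ell$ is a nonzero real polynomial $P$ such that $P(F(u_1),\dots,F(u_\ell))=0$ whenever $u_1+\dots+u_\ell=0$. Let $\kappa_F(\ell)$ be the least degree of such a relation, or $\infty$ if none exists.

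**Theorem 2.6 (Degree of Tie Relations).** *Let $\ell\ge3$.*

*(i) For a BT link, $\kappa_F(\ell)=\ell$ if $\ell$ is odd, and $\kappa_F(\ell)=\ell-1$ if $\ell$ is even.*

*(ii) For every other link, $\kappa_F(\ell)\ge2\lfloor\ell/2\rfloor+1$.*

*(iii) For the Thurstonian link, $\kappa_F(\ell)=\infty$.*

### 2.1 The Diameter Threshold

We define the *reach* of a comparison model in the following three cases:

$$L=\begin{cases}2\lceil m/2\rceil&\text{for a BT link and any }m,\\ 2&\text{for the Thurstonian link and any }m,\\ 2&\text{for any link and }m\le2.\end{cases}\tag{1}$$

By Theorem 2.6, $\kappa_F(L+1)>m$ in each case.

**Theorem 2.7 (Informal, Necessity of Reward Modeling).** *If $\operatorname{diam}(G)\le L$, the minimax regret depends only on the complexity of the policy class. If $\operatorname{diam}(G)>L$, it contains an additional term of the same order as the squared-error bound for reward estimation.*

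Under BT, a second comparison per prompt does not move the threshold, while a third doubles it. Under the Thurstonian model, no fixed number of comparisons moves it.

## 3 Learning Guarantee With and Without Reward Modeling

Let $\Pi$ be a policy class, $\mathcal R$ a reward class and $\varepsilon\ge0$. Consider all pairs $(\rho,r^*)$ that satisfy Assumption 2.1 and for which

$$\mathcal E(\pi)=0\ \text{ for some }\pi\in\Pi,\qquad \|r-r^*\|_\Lambda\le\varepsilon\ \text{ for some }r\in\mathcal R.$$

The minimax regret over these pairs is

$$\mathfrak M_N(\Pi,\mathcal R,\varepsilon)=\inf_{\hat\pi}\sup_{(\rho,r^*)}\mathbb E\,\mathcal E(\hat\pi).$$

The learner may randomize and may output policies outside $\Pi$. We write $\mathfrak M_N(V,H,\varepsilon)$ for the supremum over classes with $\log_2|\Pi|\le V$ and $\log_2|\mathcal R|\le H$, where $V,H\ge1$.

Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ may depend on $F,B,c_0,\alpha,d,m$ and $w$. They never depend on $N,V,H,\varepsilon$, the confidence level, or the network sizes.

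Both upper bounds use the same estimator. A family of *scores* assigns to each record numbers $Z_{ab}=-Z_{ba}$, which measure the evidence for $a$ over $b$. Given $n$ records, define

$$\hat\pi\in\arg\min_{\pi\in\Pi}\ \max_{\pi'\in\Pi}\ \frac1n\sum_{i=1}^n Z^i_{\pi'(s^i),\,\pi(s^i)}.\tag{2}$$

**Proposition 3.1 (Regret Without a Reward Model).** *Suppose that $\operatorname{diam}(G)\le2$, or that $F$ is a BT link and $\operatorname{diam}(G)\le2\lceil m/2\rceil$. There are scores, depending only on $w$ and $m$, with the following property. Under Assumption 2.1, for $\log_2|\Pi|\le V$ and with probability at least $1-\delta$,*

$$\mathcal E(\hat\pi)\le C\min_{\pi\in\Pi}\mathcal E(\pi)+C\Big(\frac{V+\log(1/\delta)}{n}\Big)^{\frac1{2-\alpha}}.$$

On a general graph, we correct a preliminary reward $\hat r$ by a one-step adjustment of the kind used by Li and Li (2025) and Roy et al. (2026). Let the first comparison in a record involve $\{i,j\}$, let $y$ be the indicator that $i$ wins, and put $\hat u=\hat r(s,i)-\hat r(s,j)$. With $\Lambda^+$ denoting the pseudoinverse, set

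$$Z_{ab}=(e_a-e_b)^\top\Big[\hat r(s)+\Lambda^+(e_i-e_j)\frac{y-F(\hat u)}{F'(\hat u)}\Big].\tag{3}$$

Let $R=\max_{a,b}(e_a-e_b)^\top\Lambda^+(e_a-e_b)$ be the largest effective resistance. It is at most $2/\lambda_2(\Lambda)$.

**Proposition 3.2 (Regret With a Reward Model).** *Let $\hat r$ be independent of the records used in (2), and let $\log_2|\Pi|\le V$. Under Assumption 2.1, the scores (3) give, with probability at least $1-\delta$,*

$$\mathcal E(\hat\pi)\le C\min_{\pi\in\Pi}\mathcal E(\pi)+C\Big(\frac{R\,(V+\log(1/\delta))}{n}\Big)^{\frac1{2-\alpha}}+CR\,\|\hat r-r^*\|_\Lambda^2.$$

*If $\hat r$ maximizes over $\mathcal R$ the likelihood of the first comparisons in $n$ records, and $\log_2|\mathcal R|\le H$, then with probability at least $1-\delta$,*

$$\|\hat r-r^*\|_\Lambda^2\le C\min_{r\in\mathcal R}\|r-r^*\|_\Lambda^2+C\,\frac{H+\log(1/\delta)}n.$$

*Here $C$ depends only on $F,B,c_0,\alpha$.*

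The squared reward error now enters with exponent one, compared with $1/(3-2\alpha)$ for the greedy policy in Luo et al. (2025). To show that this term cannot be reduced, we first extend Example 2.4.

**Lemma 3.3 (Indistinguishable Winners).** *Let $a,b$ be at distance $\ell\ge3$ in $G$, with $\kappa_F(\ell)>m$. There are $t>0$ and two lists of reward vectors $(x_h^+)$ and $(x_h^-)$, of the same finite length, such that:*

*(i) action $a$ leads all others by at least $t$ in every $x_h^+$, and $b$ does so in every $x_h^-$;*

*(ii) every polynomial of degree at most $m$ in the winning probabilities on the edges of $G$ has the same average over the two lists.*

We then assign list entries to states through two random lookup tables. Tables with $H$ bits in total keep this assignment hidden on a region of probability of order $H/N$.

**Proposition 3.4 (Lower Bounds).** *For every link and all $1\le V\le H$,*

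$$\mathfrak M_N(V,H,\varepsilon)\ge c\min\{1,(V/N)^{1/(2-\alpha)}\}.$$

*If $\kappa_F(\ell)>m$ for some $3\le\ell\le\operatorname{diam}(G)$, then also*

$$\mathfrak M_N(V,H,\varepsilon)\ge c\min\{1,H/N+\varepsilon^2\}.$$

*For $H$ larger than a constant, the second bound holds even if the learner knows $\rho$, sees all $N$ states in advance, and adaptively chooses the $m$ edges of $G$ compared at each state.*

**Theorem 3.5 (Minimax Regret).** *In each case of (1), for all $N\ge2$, $1\le V\le H$ and $\varepsilon\ge0$,*

$$\mathfrak M_N(V,H,\varepsilon)\asymp\psi_N:=\min\Big\{1,\ \Big(\frac VN\Big)^{\frac1{2-\alpha}}+\mathbf 1\{\operatorname{diam}(G)>L\}\Big(\frac HN+\varepsilon^2\Big)\Big\}.$$

The margin parameter changes the exponent of the policy term only. Indeed, the instances behind the other two terms have a reward gap bounded away from zero at every state.

**Corollary 3.6 (Bradley–Terry Is Extremal).** *Fix $m\ge3$ and $V\ge1$. If $\operatorname{diam}(G)=2\lceil m/2\rceil$, then $\sup_H\mathfrak M_N(V,H,0)\to0$ as $N\to\infty$ if and only if $F$ is a BT link. If the diameter is larger, this convergence fails for every link.*

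### 3.1 Minimax Regret Within Deep Neural Network Function Classes

Theorem 3.5 concerns the hardest classes of a given size. Standard networks are among them, up to logarithms. Let $\mathcal F(W,D)$ consist of the ReLU networks from $\mathcal S$ to $\mathbb R^K$ with width at most $W$ and at most $D$ hidden layers, with outputs clipped to $[0,B]$. Let $\Pi(W,D)$ consist of their greedy policies, with ties broken in a fixed order.

**Theorem 3.7 (Deep Reward and Policy Networks).** *In each case of (1), there is a constant $C_0$ such that the following holds. Let $C_0\le W_0\le W$ and $C_0\le D_0\le D$, and put $V=(W_0D_0)^2$ and $H=(WD)^2$. For $N\ge3$,*

$$c\,\psi_N\le\mathfrak M_N\big(\Pi(W_0,D_0),\mathcal F(W,D),\varepsilon\big)\le C(\log N)^2\,\psi_N.$$

Consider a policy network of constant size and a sufficiently small constant target for the regret. A constant number of prompts suffices when $\operatorname{diam}(G)\le L$. Otherwise every algorithm needs $\Omega(W^2D^2)$ prompts.

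The obstruction also appears in the Hölder model of Luo et al. (2025), as a curse of dimensionality.

**Proposition 3.8 (Hölder Rewards).** *Let $m=1$, $\operatorname{diam}(G)\ge3$ and $d>4\beta>0$. There are a radius $c_{\mathcal H}$ and a class $\Pi$ of two policies with the following property. Consider all instances that satisfy Assumption 2.1, have absolutely continuous $\rho$, have an optimal policy in $\Pi$, and have $\beta$-Hölder rewards of norm at most $c_{\mathcal H}$. For large $N$, their minimax regret is at least*

$$c_\beta\,N^{-\frac{4\beta}{4\beta+(1-\alpha)d}}.$$

On a graph of diameter at most two, Proposition 3.1 gives the polynomially faster rate $N^{-1/(2-\alpha)}$ for the same problem.

## 4 Comparison Designs

Throughout this section, $m=1$ and the link is arbitrary.

### 4.1 Sharp Dependence on the Design

The diameter depends only on the support of $w$. Its quantitative counterpart is the *overlap*

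$$\omega=\min_{a\ne b}\omega_{ab},\qquad \omega_{ab}=w_{ab}+\sum_{c\ne a,b}\min\{w_{ac},w_{bc}\}.$$

It is positive exactly when $\operatorname{diam}(G)\le2$. It determines the regret when the reward class is overparameterized.

**Theorem 4.1 (Overlap Determines the Regret).** *If $V\ge1$ and $H\ge V+8N$, then*

$$\mathfrak M_N(V,H,\varepsilon)\asymp\min\Big\{1,\Big(\frac{V}{N\omega}\Big)^{\frac1{2-\alpha}}\Big\},$$

*where the right side equals one if $\omega=0$. The constants depend only on $F,B,c_0,\alpha$, and not on $K$ or $w$.*

Every design has $\omega\le2/K$, because $\omega_{ab}$ is at most the weighted degree of $a$. With uniform weights, the complete graph attains $2/K$ and the star attains $1/(K-1)$. Large bounded-degree expanders have the same optimal order of spectral gap, $\lambda_2(\Lambda)\asymp1/K$, but their overlap is zero. Mixing such an expander with a fraction $\eta$ of uniform comparisons gives $\omega=2\eta/K$, so only those comparisons count toward the rate.

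### 4.2 Existence of a Direct Loss

One may prefer ordinary loss minimization to the game (2). A *direct loss* is a real function of a candidate action and an observed comparison. It is *calibrated* if, for every reward vector with a unique best action, that action uniquely minimizes the expected loss. The DPO loss (Rafailov et al., 2023) is not direct in this sense, since it is the likelihood of an implicit reward model.

**Theorem 4.2 (Direct Losses).** *A calibrated direct loss exists if and only if some action is adjacent to all others in $G$. In that case, there is one whose empirical minimizer over $\Pi$ satisfies the bound of Proposition 3.1.*

Theorems 3.5 and 4.2 give the following classification, with rates truncated at one.

| Comparison graph | An optimal method | Minimax regret |
|---|---|---|
| Some action is adjacent to all others | Minimize a direct loss | $(V/N)^{1/(2-\alpha)}$ |
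| Diameter two, with no such action | Solve the game (2); no calibrated direct loss exists | $(V/N)^{1/(2-\alpha)}$ |
| Diameter at least three | Fit a reward and correct it by (3) | $(V/N)^{1/(2-\alpha)}+H/N+\varepsilon^2$ |

For example, a complete bipartite graph with at least two actions on each side belongs to the second row. Deleting any one edge moves it to the third.

## 5 Related Works

**Reinforcement Learning from Human Feedback.** Zhu et al. (2023) and Luo et al. (2025) control regret through reward estimation. Nika et al. (2024) compare guarantees for reward-based methods and DPO. The closest upper bound is that of Roy et al. (2026), who combine adaptive sampling with a bias-corrected policy value and obtain minimax guarantees under a rate condition on the reward estimator. Proposition 3.2 applies the same principle of orthogonal learning (Foster and Syrgkanis, 2023). Our results determine when the reward estimator can be dropped, and show that its second-order error is otherwise unavoidable.

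**Comparison Graphs and Heterogeneity.** The spectrum of the comparison graph controls reward estimation (Shah et al., 2016). Gölz et al. (2025) and Aiyer and Shao (2026) study recovery of the best *average* utility when contexts disagree, and the latter use moment matching to bound the number of repetitions required. Their obstruction already occurs with two actions. Ours occurs when all the mixed states agree on the winner, and it requires a long path. Example 2.4 is related to the non-collapsibility of odds ratios in network meta-analysis (Campbell and Jansen, 2026). The BT tie relation itself is the classical product rule (Luce and Suppes, 1965). Calibration of ranking losses is studied by Duchi et al. (2013).

**Margin Conditions and Minimax Techniques.** The exponent $1/(2-\alpha)$ is familiar from classification (Tsybakov, 2004; Massart and Nédélec, 2006). Estimator (2) follows the principle of selection by pairwise tests (Baraud et al., 2017). Mixture lower bounds for nonlinear functionals appear in Birgé and Massart (1995), Robins et al. (2009) and Balakrishnan et al. (2023), and Proposition 3.8 uses their method. We also borrow exact equal-weight averaging from Seymour and Zaslavsky (1984), and lookup tables on acyclic graphs from hashing (Czech et al., 1992).

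## 6 Conclusion

The statistical cost of reward modeling is unavoidable exactly when the diameter of the comparison graph exceeds the reach of the comparison model. Clear beliefs accelerate the choice among policies but do not remove this cost. Common opponents do remove it, as do sufficiently many comparisons per prompt under BT.

Several questions remain. For $m\ge3$ and links other than BT and Thurstone, we bound the threshold from above only. We do not track how the constants depend on $m$, and we do not claim that Proposition 3.8 is sharp. Our guarantees assume exact optimization and a known design. Extending the classification to trajectory comparisons is a natural next step.

# Appendix

## A Technical Notations and Tools

We write $f=2F-1$, use the convention $0^0=1$, and note that $(1+\gamma)/(2+\gamma)=1/(2-\alpha)$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. For Bernoulli parameters in $[F(-B),F(B)]$, KL is comparable to the squared difference of the parameters.

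We use the following published results.

**(T1) Bernstein's inequality.** Let $\bar X$ be the average of $n$ independent copies of $X$, where $|X|\le U$. With probability at least $1-e^{-y}$,
$$\bar X\ge\mathbb EX-\sqrt{2y\,\mathbb EX^2/n}-Uy/n.$$

**(T2) Bartlett et al. (2019).** A real-valued ReLU architecture with $p$ parameters and $D$ layers has VC dimension and pseudo-dimension $O(pD\log p)$.

**(T3) Blumer et al. (1989).** Consider a class of sets of VC dimension at most $k\ge1$, satisfying the usual measurability conditions. With probability at least $1-\delta$, every member containing none of $n$ independent sample points has probability at most $C(k\log(2n)+\log(1/\delta))/n$.

**(T4) Shen et al. (2020, Theorem 1.1), in dimension one.** For positive integers $n_1,n_2$, every $\lambda$-Lipschitz function on $[0,1]$ is within uniform distance $19\lambda/(n_1n_2)^2$ of a ReLU network of width $81(n_1+1)$ and depth $12n_2+16$.

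## B Proof of Theorem 2.6

Put $P_1=\prod_{i=1}^\ell p_i$ and $P_0=\prod_{i=1}^\ell(1-p_i)$. The polynomial $P_1-P_0$ has degree $\ell$ for odd $\ell$ and degree $\ell-1$ for even $\ell$. For a BT link and $p_i=F(u_i)$,

$$P_1-P_0=P_0\big(e^{\lambda\sum_iu_i}-1\big).\tag{4}$$

This proves the upper bounds in (i).

Now let $F$ be any link, and let $P$ be a tie relation of degree at most $2\lfloor\ell/2\rfloor$.

**Step 1: boundary values.** Fix $i\ne j$. Send $u_i\to\infty$ and $u_j\to-\infty$, keeping the other coordinates fixed and the sum zero. Since the other coordinates are arbitrary, $P$ vanishes on $\{p_i=1,p_j=0\}$. Hence $P|_{p_i=1}$ is divisible by $\prod_{j\ne i}p_j$, and $P|_{p_i=0}$ is divisible by $\prod_{j\ne i}(1-p_j)$.

**Step 2: the form of $P$.** Since $\deg P\le\ell$, the function $P/P_1$ is affine on each hyperplane $p_i=1$. On each such hyperplane it therefore agrees with its first-order Taylor polynomial $A_1$ at $(1,\dots,1)$. Similarly, $-P/P_0$ agrees on each hyperplane $p_i=0$ with its first-order Taylor polynomial $A_0$ at the origin.

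Thus $P-A_1P_1+A_0P_0$ vanishes on all $2\ell$ of these hyperplanes. Its degree is at most $\ell+1<2\ell$, so

$$P=A_1P_1-A_0P_0.$$

If $\ell$ is odd, then $\deg P\le\ell-1$. The affine restrictions above are then constant, and so are $A_0$ and $A_1$. If $\ell$ is even, cancellation of the terms of degree $\ell+1$ forces $A_1-A_0$ to be constant. In both cases, $P(\frac12,\dots,\frac12)=0$ gives $A_1=A_0$. Therefore

$$P=A_1(P_1-P_0),\qquad A_1\ne0.$$

For odd $\ell$, this contradicts $\deg P\le\ell-1$. For even $\ell$, it gives $\deg P\ge\ell-1$. This proves (i), and also (ii) for odd $\ell$.

**Step 3: even $\ell$.** By Step 2, no tie relation has degree at most one. Hence $A_1(F(u_1),\dots,F(u_\ell))$ is not identically zero on the hyperplane $\sum u_i=0$. A product of two nonzero analytic functions on this hyperplane is nonzero, so $P_1=P_0$ throughout it.

Let $g=\log(F/(1-F))$, which is odd. We have shown that $\sum g(u_i)=0$ whenever $\sum u_i=0$. Taking all but three coordinates to be zero gives $g(u+v)=g(u)+g(v)$. By continuity $g$ is linear, so $F$ is a BT link. This completes (ii).

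**Step 4: the Thurstonian link.** Let $\theta>0$ be transcendental. Set $\theta_i=\theta^{i-1}$ for $i<\ell$, and $\theta_\ell=-\sum_{i<\ell}\theta_i$. The numbers $\theta_i^2$ are linearly independent over $\mathbb Q$. Indeed, the first $\ell-1$ are distinct even powers of $\theta$, while the last contains the term $2\theta$.

Write any nonzero polynomial in the variables $z_i=1-p_i$ for $i<\ell$ and $z_\ell=p_\ell$. Along $u_i=t\theta_i$, we have $\log z_i\sim-t^2\theta_i^2/2$ as $t\to\infty$. Distinct monomials therefore have distinct exponential rates. The slowest-decaying monomial dominates, so the polynomial is nonzero for large $t$. This proves (iii). $\square$

## C Proof of the Upper Bounds

### C.1 Selection by Pairwise Scores

**Lemma C.1.** *Let $\log_2|\mathcal C|\le V$ and $\alpha\in[0,1]$, and let $g_0$ minimize a function $e:\mathcal C\to[0,\infty)$. Let $X(g,g')=-X(g',g)$ be random variables such that, for some $c_1>0$, $b\ge0$ and all $g$,*

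$$\mathbb EX(g_0,g)\ge c_1e(g)-b,\qquad|X(g_0,g)|\le U,\qquad\mathbb EX(g_0,g)^2\le Ue(g)^\alpha.$$

*Let $\bar X$ be the average of $n$ independent copies, and let $\hat g$ minimize $\max_{g'}\bar X(g',g)$. Put $\zeta=U(V+\log(1/\delta))/n$. With probability at least $1-\delta$,*

$$e(\hat g)\le C\big(b+\zeta^{1/(2-\alpha)}+\zeta\big),$$

*where $C$ depends only on $c_1$ and $\alpha$.*

*Proof.* By (T1), a union bound and Young's inequality, simultaneously for all $g$,

$$\bar X(g_0,g)\ge c_1e(g)-b-\sqrt{2\zeta e(g)^\alpha}-\zeta\ge\frac{c_1}2e(g)-\eta,$$

where $\eta=b+C\zeta^{1/(2-\alpha)}+\zeta$. Antisymmetry gives $\max_g\bar X(g,g_0)\le\eta$. Consequently,

$$\frac{c_1}2e(\hat g)-\eta\le\bar X(g_0,\hat g)\le\max_g\bar X(g,\hat g)\le\eta.\qquad\square$$

**Lemma C.2.** *Suppose that $|Z_{ab}|\le U$, $\mathbb E[Z_{ab}^2\mid s]\le U$, and*

$$\big|\mathbb E[Z_{ab}\mid s]-\theta_{ab}(s)\big(r^*(s,a)-r^*(s,b)\big)\big|\le\xi(s)$$

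*for some $\theta_{ab}(s)\in[c_1,c_2]\subset(0,\infty)$. Under Assumption 2.1, with probability at least $1-\delta$, estimator (2) satisfies*

$$\mathcal E(\hat\pi)\le C\Big[\min_\Pi\mathcal E+\int\xi\,d\rho+\Big(\frac{U(V+\log(1/\delta))}n\Big)^{\frac1{2-\alpha}}\Big],$$

*where $C$ depends only on $c_0,c_1,c_2,B,\alpha$.*

*Proof.* Let $\pi^*$ be greedy for $r^*$. For every policy $\pi$ and every $t>0$,

$$\rho\{\pi\ne\pi^*\}\le c_0(t/B)^\gamma+\mathcal E(\pi)/t.$$

Taking $t=\mathcal E(\pi)^{1-\alpha}$, or $t\downarrow0$ if the regret is zero, gives $\rho\{\pi\ne\pi^*\}\le C\mathcal E(\pi)^\alpha$.

Let $\pi_0$ minimize $\mathcal E$ over $\Pi$, and put $X(\pi,\pi')=Z_{\pi(s),\pi'(s)}$. Since $Z_{aa}=0$,

$$\mathbb EX(\pi_0,\pi)^2\le U\rho\{\pi\ne\pi_0\}\le CU\mathcal E(\pi)^\alpha.$$

At each state, the reward difference between $\pi_0$ and $\pi$ is the difference of their nonnegative pointwise regrets. Hence

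$$\mathbb EX(\pi_0,\pi)\ge c_1\mathcal E(\pi)-c_2\mathcal E(\pi_0)-\int\xi\,d\rho.$$

Apply Lemma C.1. Its term $\zeta$ is at most $\zeta^{1/(2-\alpha)}$ if $\zeta\le1$. Otherwise the claim follows from $\mathcal E\le B$. $\square$

### C.2 Proof of Proposition 3.1

Write $x=r^*(s)$.

**Diameter at most two.** Let $Y_{ac}$ be $1$ or $-1$ if the first comparison involves $\{a,c\}$, according to whether $a$ wins or loses, and let it be zero otherwise. For $a\ne b$, set

$$Z_{ab}=\frac1{\omega_{ab}}\Big[Y_{ab}+\sum_c\min\{w_{ac},w_{bc}\}\Big(\frac{Y_{ac}}{w_{ac}}-\frac{Y_{bc}}{w_{bc}}\Big)\Big],\tag{5}$$

where the sum runs over the common neighbors of $a$ and $b$.

Since $\mathbb E[Y_{ac}\mid s]=w_{ac}f(x_a-x_c)$, the conditional mean of (5) is a convex combination of $f(x_a-x_b)$ and the differences $f(x_a-x_c)-f(x_b-x_c)$. By the mean value theorem, it equals $\theta(x_a-x_b)$, with $\theta$ between the minimum and maximum of $f'$ on $[-B,B]$.

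At most one of the variables $Y$ in (5) is nonzero. Hence $|Z_{ab}|\le1/\omega_{ab}$ and $\mathbb E[Z_{ab}^2\mid s]\le2/\omega_{ab}$. Lemma C.2 applies with $\xi=0$ and $U=2/\omega$.

**BT links.** For each unordered pair, fix an orientation $(a,b)$ and a shortest path $a=a_0,\dots,a_\ell=b$. Put $p_i=F(x_{a_{i-1}}-x_{a_i})$. Since $\ell\le2\lceil m/2\rceil$, the polynomial $P_1-P_0$ has degree at most $m$. Any monomial $p_{i_1}\cdots p_{i_k}$ with $k\le m$ has the bounded, conditionally unbiased estimator

$$\prod_{j=1}^k\frac{\mathbf 1\{\text{in comparison }j,\ a_{i_j-1}\text{ beats }a_{i_j}\}}{w_{a_{i_j-1}a_{i_j}}}.$$

Let $Z_{ab}$ be the resulting estimator of $P_1-P_0$, and set $Z_{ba}=-Z_{ab}$. By (4), its conditional mean is $P_0(e^{\lambda(x_a-x_b)}-1)$. This equals $\theta(x_a-x_b)$ with $\theta$ bounded between positive constants. Lemma C.2 again applies with $\xi=0$. $\square$

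### C.3 Proof of Proposition 3.2

Put $k_{ij}=(e_a-e_b)^\top\Lambda^+(e_i-e_j)$. The Cauchy–Schwarz inequality and the definition of $\Lambda$ give

$$|k_{ij}|\le R,\qquad\sum_{\{i,j\}}w_{ij}k_{ij}^2\le R,\qquad\sum_{\{i,j\}}w_{ij}k_{ij}(e_i-e_j)=e_a-e_b.$$

For $a\ne b$, Cauchy–Schwarz also gives $1=((e_a-e_b)^\top e_a)^2\le R\Lambda_{aa}\le R$. Thus $|Z_{ab}|$ and $\mathbb E[Z_{ab}^2\mid s]$ are at most $CR$.

Let $z=r^*(s)-\hat r(s)$. By Taylor's theorem, the residual $(y-F(\hat u))/F'(\hat u)$ has mean $z_i-z_j+O((z_i-z_j)^2)$, given $s$ and the pair $\{i,j\}$. Summing over pairs yields

$$\big|\mathbb E[Z_{ab}\mid s]-(r^*(s,a)-r^*(s,b))\big|\le CR\,z^\top\Lambda z.$$

Lemma C.2 proves the first claim.

For the second, let $e(r)=\|r-r^*\|_\Lambda^2$, with minimizer $r_0\in\mathcal R$. Let $X(r,r')$ be the log-likelihood ratio of $r$ to $r'$ for one comparison. It is bounded. Its mean is a difference of KL divergences, so $\mathbb EX(r_0,r)\ge c\,e(r)-Ce(r_0)$. Since $\log F$ is Lipschitz on $[-B,B]$,

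$$\mathbb EX(r_0,r)^2\le C\|r-r_0\|_\Lambda^2\le4Ce(r).$$

The estimator of Lemma C.1 is now the maximum likelihood estimator. Apply that lemma with $\alpha=1$. $\square$

## D Proof of the Lower Bounds

### D.1 Proof of Lemma 3.3

**Reduction to a path.** Give $b$ level $\ell$, and give every other action $c$ level $\min\{\operatorname{dist}(a,c),\ell-1\}$. Adjacent actions have levels differing by at most one. For $u\in\mathbb R^\ell$, let $x(u)$ assign the reward $B/2-\sum_{i\le k}u_i$ to every action of level $k$. Each winning probability on an edge is then $1/2$, $F(u_i)$ or $1-F(u_i)$, and $x_a-x_b=\sum u_i$.

Let $\Omega$ be an open ball around $(B/4,0,\dots,0,-B/4)$. Take it small enough that, throughout $\Omega$, we have $x(u)\in[0,B]^K$ and both $a$ and $b$ are strictly above all other actions. Put $\Omega_\pm=\{u\in\Omega:\pm\sum u_i>0\}$.

**Matching moments.** Let $\Psi(u)\in\mathbb R^n$ list all monomials of degrees $1,\dots,m$ in $F(u_1),\dots,F(u_\ell)$, and let $\mathcal C_\pm$ be the convex hull of $\Psi(\Omega_\pm)$. The map $u\mapsto(F(u_i))_i$ is open, so no nonzero linear functional of $\Psi$ is constant on $\Omega_+$ or on $\Omega_-$. Both hulls therefore have nonempty interior.

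Suppose that these interiors were disjoint. A separating hyperplane would give a nonzero polynomial in the $F(u_i)$, of degree at most $m$, that is nonnegative on $\Omega_+$ and nonpositive on $\Omega_-$. It would vanish on $\Omega\cap\{\sum u_i=0\}$, and by analyticity on the whole hyperplane. This contradicts $\kappa_F(\ell)>m$. Hence the interiors meet in a nonempty open set $O$.

**Equal weights.** Let $E_\pm$ be the set of equal-weight averages of finitely many points of $\Psi(\Omega_\pm)$, with repetitions allowed. It is dense in $\mathcal C_\pm$ and closed under rational convex combinations.

The vectors $\partial_i\Psi(u)$, for $u\in\Omega_+$ and $i\le\ell$, span $\mathbb R^n$. Otherwise a nonzero linear functional of $\Psi$ would be constant on the connected set $\Omega_+$. The map $(u^1,\dots,u^n)\mapsto n^{-1}\sum_k\Psi(u^k)$ therefore has a surjective derivative at some point of $\Omega_+^n$. It follows that $E_+$ contains an open ball $O'$.

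Choose $z\in E_+\cap O$. For small rational $\theta>0$, the open set $(1-\theta)z+\theta O'$ lies in $E_+\cap O$. By density it contains a point of $E_-$. This gives two finite lists with the same average of $\Psi$. Repeat entries to equalize their lengths, apply $x(\cdot)$, and let $t$ be the smallest lead that occurs. $\square$

### D.2 Hiding the Lists in a Small Reward Class

**Lemma D.1.** *Let $(x_h^\pm)_{h\in\mathbb Z_q}$ satisfy property (i) of Lemma 3.3 for some $a\ne b$ and $t>0$. Let $Q_\pm$ be the law of $m$ comparisons at one reward vector drawn uniformly from the corresponding list. Let $v,M$ be positive integers, and suppose that*

$$0<\mu\le(t/B)^\gamma,\qquad N\mu\,\mathrm{KL}(Q_+\|Q_-)\le v/8,\qquad\text{and either }q=1\text{ or }N\mu\le M/4.$$

*There are a distribution $\rho$ and a family of at most $2^vq^{2M}$ rewards with the following properties.*

*(i) Each reward satisfies Assumption 2.1 and equals $x^0:=Be_a$ outside a set of probability $\mu$. A class of $2^v$ policies contains an optimal policy for each reward.*

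*(ii) Every learner has expected regret at least $\mu t/4$ for some member of the family.*

*(iii) The rewards can be taken in $\mathcal F(W,D)$ if $W,D\ge C_q$ and $(WD)^2\ge C_qvM$.*

*Proof.* **Construction.** In the first coordinate, place $vM$ intervals in $[0,1/2]$, with lengths and gaps $1/(4vM)$. Label them by $(k,i)\in[v]\times[M]$. In the second coordinate, place $M$ intervals with lengths and gaps $1/(4M)$, labeled by $j\in[M]$.

Under $\rho$ the coordinates are independent. With probability $\mu$, $s_1$ is uniform on its labeled intervals, and we call the state *active*. Otherwise $s_1$ is uniform on $[3/4,1]$. The coordinate $s_2$ is uniform on its labeled intervals, and all remaining coordinates are uniform.

For $\sigma\in\{+,-\}^v$ and tables $T,T':[M]\to\mathbb Z_q$, define

$$r(s)=x^{\sigma_k}_{T(i)+T'(j)}$$

at active states with labels $(k,i,j)$, and $r(s)=x^0$ elsewhere. The optimal policy depends only on $\sigma$. The gap is at least $t$ at active states and equals $B$ elsewhere, so $\mu\le(t/B)^\gamma$ implies Assumption 2.1. This proves (i).

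**Independence of the sampled entries.** Draw the tables uniformly at random, and let $P_\sigma$ be the resulting law of the data. Let $P'_\sigma$ be the law when each active sample instead receives an independent uniform index in $\mathbb Z_q$. The two laws agree if $q=1$.

Otherwise, regard each active sample as an edge $(i,j)$ of a bipartite multigraph. A cycle of length $2h$ requires $2h$ distinct active samples whose labels agree alternately in $i$ and in $j$. For a given ordered tuple of samples, this has probability $(\mu/M)^{2h}$. The probability of any cycle, including a repeated edge, is therefore at most

$$\sum_{h\ge1}(N\mu/M)^{2h}\le1/15.$$

On a forest, the sums $T(i)+T'(j)$ along the edges are independent and uniform, as one sees by removing leaves one at a time. Hence $\mathrm{TV}(P_\sigma,P'_\sigma)\le1/15$.

**Testing.** Let $\sigma,\sigma'$ differ only in coordinate $k$, with $\sigma_k=+$. Then

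$$\mathrm{KL}(P'_\sigma\|P'_{\sigma'})=(N\mu/v)\,\mathrm{KL}(Q_+\|Q_-)\le1/8.$$

By Pinsker's inequality, $\mathrm{TV}(P_\sigma,P_{\sigma'})\le2/15+1/4<1/2$.

Let $\theta_k$ be the fraction of active states with label $k$ at which $\hat\pi$ chooses $a$. These states contribute regret at least $(\mu t/v)(1-\theta_k)$ under $\sigma$, and at least $(\mu t/v)\theta_k$ under $\sigma'$. The TV bound gives $\mathbb E_\sigma(1-\theta_k)+\mathbb E_{\sigma'}\theta_k\ge1/2$. Averaging over $\sigma$ and summing over $k$ proves (ii).

**Network realization.** Only values on the support of $\rho$ matter. There, $r(s)=y_{J_1(s_1),J_2(s_2)}$ for a fixed array of reward vectors $y$. The integer $J_1\in\{0,\dots,2q\}$ encodes either inactivity or the pair $(\sigma_k,T(i))$, and $J_2=T'(j)\in\{0,\dots,q-1\}$.

Both $J_1$ and $J_2$ extend to $8qvM$-Lipschitz functions on $[0,1]$. By (T4), for large $C_q$ they are approximated within $1/4$ by networks $z_1,z_2$ of width at most $W/2$ and depth at most $D-2$. Let $\phi$ be the trapezoid function equal to one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$. On the support of $\rho$,

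$$r(s)=\sum_{j_1,j_2}y_{j_1,j_2}\big(\phi(z_1(s_1)-j_1)+\phi(z_2(s_2)-j_2)-1\big)_+.$$

This adds two hidden layers whose width depends only on $q$, which proves (iii). $\square$

### D.3 Proof of Proposition 3.4

**Policy term.** Apply Lemma D.1 with $q=M=1$, $v=\lfloor V\rfloor$, $x^+=te_a$ and $x^-=te_b$. Here $\mathrm{KL}(Q_+\|Q_-)\le Ct^2$. Take

$$t=c\min\{1,(v/N)^{1/(2+\gamma)}\},\qquad\mu=(t/B)^\gamma,$$

with $c$ small. The conditions of the lemma hold, and both classes have at most $2^v$ members. The bound $\mu t/4$ has the required order.

**Stochastic error term.** Take the lists of Lemma 3.3, with length $q\ge2$. Both $q$ and $t$ are now constants. The probability of any outcome of $m$ comparisons is a polynomial of degree at most $m$ in the edge probabilities, so $Q_+=Q_-$. Apply Lemma D.1 with

$$v=1,\qquad M=\Big\lfloor\frac{H-1}{2\log_2q}\Big\rfloor,\qquad\mu=\min\Big\{(t/B)^\gamma,\frac M{4N}\Big\}.$$

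If $M\ge1$, the regret is at least $c\min\{1,H/N\}$. If $M=0$, then $H$ is bounded by a constant and the policy term already gives this bound.

**Approximation error term.** For $\varepsilon>0$, use the same lists with $v=1$, $M=4N$ and $\mu=\min\{(t/B)^\gamma,\varepsilon^2/(4B^2)\}$. Every reward in the family satisfies $\|r-x^0\|_\Lambda^2\le4B^2\mu\le\varepsilon^2$. The single-element class $\mathcal R=\{x^0\}$ therefore has minimax regret at least $c\min\{1,\varepsilon^2\}$.

**Adaptive choices.** In the last two constructions, $\rho$ is fixed and the forest event depends only on the states. Under $P'_\sigma$, the probability of an adaptive transcript is the product of the learner's choice probabilities and one factor per state. At an active state, this factor is the list average of a polynomial of degree at most $m$. Hence $P'_+=P'_-$, and the same bounds follow. $\square$

### D.4 Proof of Theorem 3.5 and Corollary 3.6

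If $\operatorname{diam}(G)\le L$, use Proposition 3.1. Otherwise, fit $\hat r$ on half of the records and apply Proposition 3.2 to the other half. Integrating the tail bounds and using $\mathcal E\le B$ gives the upper bound $C\psi_N$. The lower bound follows from Proposition 3.4, since $\kappa_F(L+1)>m$.

For the corollary, Theorem 3.5 settles the BT case. For any other link, put $\ell=2\lceil m/2\rceil\ge4$. Theorem 2.6 gives $\kappa_F(\ell)\ge\ell+1>m$. By Proposition 3.4, $\mathfrak M_N(V,H,0)\ge c$ whenever $H\ge\max\{V,N\}$. $\square$

## E Proof of Theorem 3.7

**Lower bound.** We repeat Section D.3 using Lemma D.1(iii). For the policy term, take $M=1$ and $v=\lfloor V/C_1\rfloor$. The rewards lie in $\mathcal F(W_0,D_0)\subset\mathcal F(W,D)$, and their greedy policies lie in $\Pi(W_0,D_0)$. For the stochastic error term, take $v=1$ and $M=\lfloor H/C_q\rfloor$. These integers are positive if $C_0$ is large. The approximation error term is unchanged, since the constant reward $x^0$ is a network.

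When $v=1$, the two optimal policies are constant on $\{s_1\le1/2\}$ and on $\{s_1\ge3/4\}$, up to null sets. They are therefore greedy for networks of constant size.

**Upper bound.** We may assume that $V\le N$, and also that $H\le N$ if $\operatorname{diam}(G)>L$, since otherwise $\psi_N=1$. Split the records into three parts, each of size at least $\lfloor N/3\rfloor$. We use the states in the first part to make the classes finite.

By (T2) and closure under a fixed number of Boolean operations, the sets $\{\pi=a\}$ have VC dimension at most $CV\log N$. So do the sets $\{\pi\ne\pi_0\}$, for a fixed optimal $\pi_0$ in the class.

Keep one policy for each pattern of actions on the first part. By Sauer's lemma, the resulting class has log-cardinality at most $CV\log^2N$. By (T3), with probability at least $1-1/N$, the representative of $\pi_0$ has regret at most $CV\log^2N/N$.

If $\operatorname{diam}(G)>L$, also keep one reward for each pattern of the values $\lfloor Nr(s,a)\rfloor$ on the first part. Each coordinate of the reward class has pseudo-dimension at most $CH\log N$, and a pattern is determined by $O(N^2)$ threshold tests. The retained class thus has log-cardinality at most $CH\log^2N$.

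Fix a network $r_0$ with $\|r_0-r^*\|_\Lambda\le\varepsilon$. The sets

$$\{s:\max_a|r(s,a)-r_0(s,a)|>1/N\},\qquad r\in\mathcal F(W,D),$$

have VC dimension at most $CH\log N$. The set corresponding to the representative $r$ of $r_0$ contains no state of the first part. By (T3), with probability at least $1-1/N$,

$$\|r-r^*\|_\Lambda^2\le2\varepsilon^2+CH\log^2N/N.$$

Conditionally on the first part, apply Proposition 3.1 or 3.2 to the remaining parts. The exceptional events contribute at most $2B/N$ to the expected regret, which is therefore at most $C\psi_N\log^2N$. $\square$

## F Proof of Theorem 4.1 and Proposition 3.8

### F.1 An Explicit Pair of Lists

Fix $a\ne b$. Split the remaining actions into $\mathcal A_a=\{c:w_{ac}\ge w_{bc}\}$ and its complement $\mathcal A_b$. A link is analytic and not affine, so there is $z\in(0,B/4)$ with $F''(z)\ne0$. Define $t=t(\tau)$ by

$$F(z-t)=\tfrac12\big[F(z+\tau)+F(z-\tau)\big].$$

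The function $t$ is smooth and even, with $t\sim-F''(z)\tau^2/(2F'(z))$ as $\tau\to0$. In particular, $|t|\asymp\tau^2$ and $|t|$ takes every sufficiently small positive value. For $\epsilon=\pm1$, define reward vectors by adding $B/2$ to the following entries.

| | $a$ | $\mathcal A_a$ | $\mathcal A_b$ | $b$ |
|---|---|---|---|---|
| $x_\epsilon$ | $0$ | $-z-\epsilon\tau$ | $-z$ | $-t$ |
| $x'_\epsilon$ | $-t$ | $-z$ | $-z-\epsilon\tau$ | $0$ |

For small $\tau$, action $a$ leads by $|t|$ throughout one list, and $b$ leads by $|t|$ throughout the other.

Average over $\epsilon$. In both lists, $a$ beats each member of $\mathcal A_a$ with probability $F(z-t)$, and $b$ beats each member of $\mathcal A_b$ with the same probability. Every comparison within $\mathcal A_a\cup\mathcal A_b$ has probability $1/2$.

The remaining pairs are $\{a,b\}$, those joining $a$ to $\mathcal A_b$, and those joining $b$ to $\mathcal A_a$. Their total weight is exactly $\omega_{ab}$, and their averaged probabilities differ between the lists by $O(\tau^2)$. Therefore

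$$\mathrm{KL}(Q_+\|Q_-)\le C\omega_{ab}t^2.\tag{6}$$

All constants in this construction depend only on $F$ and $B$.

### F.2 Proof of Theorem 4.1

For $\omega>0$, the upper bound follows from the scores (5) and Lemma C.2 with $U=2/\omega$. For $\omega=0$ it is trivial.

For the lower bound, choose $a,b$ with $\omega_{ab}=\omega$. Apply Lemma D.1 to the lists of Section F.1, with $q=2$, $v=\lfloor V\rfloor$, $M=4N$ and

$$|t|=c\min\{1,(v/(N\omega))^{1/(2+\gamma)}\},\qquad\mu=(|t|/B)^\gamma.$$

By (6), the conditions hold for a small $c$ depending only on $F,B,\alpha$. The reward class has log-cardinality at most $v+8N\le H$. The bound $\mu|t|/4$ has the stated order. $\square$

### F.3 Proof of Proposition 3.8

Constants in this proof may also depend on $\beta$. Choose $a,b$ with $\omega_{ab}=0$, and use the lists of Section F.1 with $\tau=h^\beta$. Let $\bar x$ be their common value at $\tau=0$.

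Place $n\asymp h^{-d}$ disjoint cubes of side $h$ in $\{s_1\le1/2\}$. Let $\phi_j$ be rescaled copies of a fixed smooth $[0,1]$-valued bump, supported inside cube $j$ and equal to one on its central subcube of side $h/2$. Let $\phi_0$ be a fixed smooth $[0,1]$-valued function equal to zero on $\{s_1\le1/2\}$ and one on $\{s_1\ge3/4\}$. With independent uniform signs $\epsilon_j$, put

$$r=\bar x+\phi_0\,(Be_a-\bar x)+\sum_{j=1}^n\phi_j\,(x_{\epsilon_j}-\bar x).$$

Define a second prior in the same way from $x'$. Each bump has amplitude $O(h^\beta)$, so all these rewards have bounded $\beta$-Hölder norm.

Let $\rho$ spread mass $\mu=(|t|/B)^\gamma$ uniformly over the central subcubes, and the remaining mass uniformly over $\{s_1\ge3/4\}$. Assumption 2.1 holds. Each prior has a common optimal policy, which chooses $a$ on $\{s_1>1/2\}$ and one of $a,b$ elsewhere.

Condition on the states and the compared pairs. Outcomes from different cubes are independent under each prior. By (6), a cube containing at most one sample contributes nothing to the KL divergence between the two mixtures.

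Consider a cube with $k\ge2$ samples. Under either prior, each outcome vector has probability at least $c^k$. This probability is an even function of $\tau$ with second derivative $O(k^2)$, and the two priors agree at $\tau=0$. Bounding KL by the chi-squared divergence shows that the cube contributes at most $C^k\tau^4$, for some $C\ge1$.

The count $k$ is binomial with parameters $N$ and $p=\mu/n$. If $Np\le1$, then

$$\mathbb E\big[C^k\mathbf 1\{k\ge2\}\big]\le\mathbb E\Big[\binom k2C^k\Big]=\binom N2(Cp)^2\big(1+(C-1)p\big)^{N-2}\le C'(Np)^2.$$

The total divergence is thus at most $C'n(Np)^2\tau^4\le C''N^2h^{d+4\beta(1+\gamma)}$.

Take $h=cN^{-2/(d+4\beta(1+\gamma))}$, with $c$ small enough that this bound is at most $1/2$. Since $(Np)^2\le Ch^{d-4\beta}\to0$, the condition $Np\le1$ holds for large $N$. Pinsker's inequality and the testing argument of Lemma D.1 now give regret at least

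$$\frac{\mu|t|}4\asymp h^{2\beta(1+\gamma)}\asymp N^{-\frac{4\beta}{4\beta+(1-\alpha)d}}.\qquad\square$$

## G Proof of Theorem 4.2

**Sufficiency.** Suppose that $c$ is adjacent to all other actions. Assign loss $-Y_{ac}/w_{ac}$ to each $a\ne c$, and loss zero to $c$. The expected loss of $a$ is $-f(x_a-x_c)$, so the loss is calibrated. Let $Z_{ab}$ be the loss of $b$ minus that of $a$. These scores satisfy Lemma C.2 with $\xi=0$, and (2) becomes empirical loss minimization.

**Necessity.** We may assume that $K\ge3$. The negative expected value of any direct loss has the form

$$S_a(x)=\beta_a+\sum_{i<j}t^a_{ij}f(x_i-x_j),$$

where we extend $t^a$ antisymmetrically, and $t^a_{ij}=0$ unless $\{i,j\}$ is an edge.

By calibration and continuity, $S_a=S_b$ at interior points of $[0,B]^K$ where $a$ and $b$ are tied strictly above the other actions. By analyticity, $S_a=S_b$ on the whole hyperplane $x_a=x_b$. Put $t=t^a-t^b$ and set $x_a=x_b=0$. Then, identically in the other coordinates,

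$$0=\beta_a-\beta_b-\sum_{c\ne a,b}(t_{ac}+t_{bc})f(x_c)+\sum_{\substack{i<j\\ i,j\notin\{a,b\}}}t_{ij}f(x_i-x_j).$$

Since $f''\not\equiv0$, applying $\partial_i\partial_j$ gives $t_{ij}=0$ for $i,j\notin\{a,b\}$. It follows that $t_{ac}+t_{bc}=0$ for every $c\ne a,b$, and that $\beta_a=\beta_b$.

Thus $t^a_{ij}$ has a common value over all $a\notin\{i,j\}$. Subtract this value from $t^a_{ij}$ for every $a$. This changes all the $S_a$ by the same function and keeps the coefficients supported on edges.

We now have $t^a_{bc}=t^b_{ac}=0$, so the relation $t_{ac}+t_{bc}=0$ reads $t^a_{ac}=t^b_{bc}$. Hence $t^a_{ac}=\tau_c$ does not depend on $a\ne c$. Up to a function common to all actions,

$$S_a(x)=\sum_{c}\tau_cf(x_a-x_c).$$

Calibration forces $\tau_c\ne0$ for some $c$. Then $t^a_{ac}\ne0$ for every $a\ne c$, so $c$ is adjacent to all other actions. $\square$
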